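# Optimal Round Complexity of Parallel Empirical Risk Minimization with Structured Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel training of a structured prediction model proceeds in rounds, each of which runs inference once on every instance. Existing linear convergence results for distributed training depend on error-bound constants that are not controlled by the problem size. We determine the best exponent that can be guaranteed without such constants. For $l$ instances whose losses each depend on few scores, about $\sqrt l$ rounds per digit of accuracy are necessary and sufficient. Our main results are the lower bounds, which hold for all randomized algorithms with unlimited computation. The ordinary $\ell_2$-regularized structured SVM requires $l^{1/2-o(1)}$ rounds already at accuracy $l^{-2}$. With a general strongly convex regularizer, $l^{1/2-c}\log(1/\epsilon)$ rounds are required for every $c>0$ over an exponential range of $\epsilon$, even for losses of constant dimension. As a consequence, the square root in the iteration bound of interior-point methods is optimal for block-structured problems with black-box blocks.

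## 1. Introduction

Models such as taggers and parsers are trained by alternating between two steps. The inference step solves a combinatorial problem for each training instance and can be spread over many machines. The learning step combines the results and decides what to ask next. More machines shorten the inference step but do not reduce the number of alternations, so this number limits parallel training.

We study it for the regularized empirical risk minimization (ERM) problem

$$
\min_{w\in\mathbb R^n}\quad f^P(w):=g(w)+\sum_{i=1}^l \xi_i(X_i^Tw),\qquad X_i\in\mathbb R^{n\times d}, \tag{1}
$$

where $g$ is strongly convex and the losses $\xi_i$ are convex and Lipschitz. The main example is the structured support vector machine (SSVM), in which

$$
g(w)=\frac\sigma2\|w\|^2,\qquad \xi_i(z)=\max_{y\in\mathcal Y_i}\ \big(\Delta_i(y)-\langle\phi_i(y),z\rangle\big). \tag{2}
$$

Here $X_i^T$ selects the $d$ features that instance $i$ can activate, $\Delta_i\ge0$, and the correct output has $\Delta_i=0$ and $\phi_i=0$. The set $\mathcal Y_i$ may be exponentially large in $d$.

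Lee and Chang (2020) proved that a distributed block-diagonal method for the dual of (1) converges in $O(\log(1/\epsilon))$ iterations, including for SSVM. The hidden factor depends on a Kurdyka–Łojasiewicz constant of the dual, which is not bounded in terms of the problem size. Their analysis also assumes that the local sub-problems are solved to a prescribed precision, while their SSVM experiments run inference only once per instance between communications. This leaves a basic question. With one inference call per instance per round, what is the best possible factor in front of $\log(1/\epsilon)$?

We use the following model. The algorithm knows $g$ and $X:=[X_1,\dots,X_l]$, and its computation is free. It learns about $\xi_i$ from an oracle that returns the value and a subgradient at a chosen point. For (2), this oracle is loss-augmented inference. A *round* consists of one call for every instance, at points that may depend on all earlier rounds. Accuracy $\epsilon$ is relative to the natural scale of the problem, defined in Section 2.

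Since every instance receives attention in every round, one might hope that the number of rounds depends only on $d$ and $\log(1/\epsilon)$. The total number of calls does behave this way: Dong et al. (2022) need only $\tilde O(d\log(1/\epsilon))$ sequential calls per instance on average. We show that rounds behave differently, and we identify the exponent.

- **SSVM needs $l^{1/2-o(1)}$ rounds** at accuracy $l^{-2}$, with $d=l^{o(1)}$. For every $c>0$, it needs $l^{1/2-c}$ rounds with $d$ polylogarithmic in $l$ (Theorem 4.8).
- **The factor $\log(1/\epsilon)$ multiplies the square root.** For every $c>0$ there is a constant $d$ for which (1) needs $l^{1/2-c}\log(1/\epsilon)$ rounds, for all $\epsilon$ between $e^{-\sqrt l}$ and $(4l)^{-8}$ (Theorem 4.9).
- **These bounds are attained.** A deterministic method uses $O(d^2\sqrt l\,\log\nu\,\log(\nu/\epsilon))$ rounds, where $\nu=(d+2)l$ (Theorem 4.5).

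The order $\sqrt l$ in the upper bound is what interior-point theory suggests. Our main contribution is that no algorithm improves its exponent.

The lower bounds encode a chain of $T$ dependent table look-ups in a convex problem. A low-dimensional loss checks one look-up only imperfectly, because weight placed on wrong states can mask an error at the correct state. We therefore make many copies of each check and route different trajectories to different copies. Separating the states at each step independently would cost about $T^2$ copies per step and give only the exponent $1/3$. Instead, the state at the *beginning of a time interval* selects the copies used throughout that interval, and this rule is applied recursively. The cost drops to $T^{1+o(1)}$ copies per step.

Sections 2 and 3 describe the algorithm and its parallel implementation. Section 4 proves all three theorems, and the lower bounds in Sections 4.2–4.4 can be read independently of the algorithm. Related works and applications follow in Sections 5 and 6. Section 7 discusses limitations, and Section 8 concludes.

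## 2. Algorithm

All norms are Euclidean or spectral unless marked otherwise, and logarithms are natural.

**Assumption 2.1** *The function $g$ is proper, closed and $\sigma$-strongly convex. Each $\xi_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, with $L>0$, and $X\ne0$.*

Let $M:=lL^2\|X\|^2/\sigma$. We call $w$ *$\epsilon$-accurate* if $f^P(w)-\min f^P\le\epsilon M$. The loss term in (1) is $\sqrt lL\|X\|$-Lipschitz. Hence $w^0:=\arg\min g$ is $(1/2)$-accurate, and the solution lies within distance $\rho:=2\sqrt lL\|X\|/\sigma$ of $w^0$.

We first normalize the problem, using one round to obtain the losses at $w^0$. With $R:=\rho\|X\|$, define

$$
\bar\xi_i(z_i):=\frac{\xi_i(X_i^Tw^0+Rz_i)-\xi_i(X_i^Tw^0)}{RL},
$$

$$
G(z):=\min\Big\{\frac{g(w)}{RL}:\ \|w-w^0\|\le\rho,\ X^T(w-w^0)=Rz\Big\}.
$$

Each $\bar\xi_i$ is 1-Lipschitz and vanishes at zero. The function $G$ is proper, closed and convex, and $\|z_i\|\le1$ on its domain. Since $RL\le2M$, it suffices to minimize $G(z)+\sum_i\bar\xi_i(z_i)$ to additive error $\epsilon/2$.

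Put $D:=d+2$ and $\nu:=Dl$. Let $K_i\subset\mathbb R^D$ be the closed cone generated by the points $(1,z,s)$ with $\|z\|\le2$ and $s\ge\bar\xi_i(z)$. We maintain closed convex cones $I_i\subseteq K_i\subseteq O_i$, initially

$$
I^0:=\{(\alpha,z,s):\|z\|\le2\alpha,\ s\ge2\alpha\},\qquad
O^0:=\{(\alpha,z,s):\|z\|\le2\alpha,\ s\ge-2\alpha\}.
$$

A *pair* $(p,a)$ consists of vectors $p_i=(1,z_i,s_i)\in O_i$ and $a_i=(r_i,-y_i,1)\in I_i^*$ with $z\in\operatorname{dom}G$. A star denotes the dual of a cone or the conjugate of a function. The *gap* of a pair is

$$
\Gamma(p,a):=G(z)+G^*(-y)+\sum_i(s_i+r_i).
$$

Every pair has $s_i+2\ge0$ and $r_i+2\ge2\|y_i\|$. Together with the Fenchel–Young inequality, this gives

$$
\Gamma(p,a)\ge\sum_i\langle p_i,a_i\rangle,\qquad
\langle p_i,a_i\rangle\ge(s_i+2)+\tfrac12(r_i+2)-4. \tag{3}
$$

A negative gap is possible only because the approximations are inexact. The algorithm refines them until no pair has a significantly negative gap.

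To measure how deep a point lies in a cone, we use the universal barrier (Nesterov and Nemirovskii, 1994; Güler, 1996). Let $C\subset\mathbb R^D$ be a closed, pointed convex cone with nonempty interior, and let $\mathbb B$ be the unit ball. Define

$$
F_C(p):=\log\frac{\int_{C^*}e^{-\langle b,p\rangle}\,db}{D!\,\operatorname{vol}\mathbb B},\qquad
u_C(p):=e^{-F_C(p)/D},\qquad
\|h\|_p:=\langle h,\nabla^2F_C(p)h\rangle^{1/2}.
$$

Shrinking $C$ increases $F_C$, and $F_C(tp)=F_C(p)-D\log t$. The function $F_C$ is a self-concordant barrier, because a centered log-concave random variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan, 2015). We need the following standard consequences for $p\in\operatorname{int}C$ (Nesterov and Nemirovskii, 1994, Chapter 2; Nesterov, 2004, Chapter 4).

- **(B1)** $\langle-\nabla F_C(p),p\rangle=D$ and $|\langle\nabla F_C(p),h\rangle|\le\sqrt D\|h\|_p$. The function $u_C$, extended by zero to the boundary, is concave on $C$.
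- **(B2)** If $\|h\|_p<1$, then $p+h\in\operatorname{int}C$ and $\|\cdot\|_{p+h}\le\|\cdot\|_p/(1-\|h\|_p)$. Whenever $p+h\in\operatorname{int}C$,
$$F_C(p+h)\ge F_C(p)+\langle\nabla F_C(p),h\rangle+\|h\|_p-\log(1+\|h\|_p).$$
- **(B3)** $\|h\|_p\le\langle-\nabla F_C(p),h\rangle$ for $h\in C$. Equivalently, $-\nabla F_C(p)+\nabla^2F_C(p)^{1/2}\mathbb B\subseteq C^*$.

For each instance we also keep a list $\mathcal L_i$ of affine functions. On every pair, each $\ell\in\mathcal L_i$ satisfies

$$
\ell(p_i,a_i)>0,\qquad \ell(p_i,a_i)^2\ge-\langle p_i,a_i\rangle. \tag{4}
$$

Initially the list contains only the constant $2$, which qualifies by (3).

Write $v_i:=u_{O_i}(p_i)\,u_{I_i^*}(a_i)$ and $\eta:=1/(10\log\nu)$. For $\mu>0$ and $\delta\in\mathbb R$, let $\Omega(\mu,\delta)$ consist of the pairs $(p,a)$ together with numbers $\tau_i$ such that

$$
\Gamma(p,a)\le\delta,\qquad v_i\ge\mu/4,\qquad 0\le\tau_i\le\min_{\ell\in\mathcal L_i}\ell(p_i,a_i).
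$$

This set is convex, and it is compact by (3). Each iteration solves the concave maximization problem

$$
\Psi(\mu,\delta):=\max_{\Omega(\mu,\delta)}\ \sum_{i=1}^l\Phi_i,\qquad
\Phi_i:=\Big(\frac{\tau_i}{\sqrt\mu}\Big)^{1-3\eta}\Big(\frac{v_i}{\mu}\Big)^{\eta}. \tag{5}
$$

## 3. Parallel Implementation

### 3.1 Query Points

Let $(p,a,\tau)$ solve (5). The following steps are carried out independently for each instance, so we omit its index. Write $F=F_O$ and $F'=F_{I^*}$, and compute

$$
m:=\max\{\langle h,k\rangle:\ \|h\|_p=\|k\|_a=1\}.
$$

First, append to $\mathcal L$ the function

$$
\ell(p',a'):=\tfrac12\sqrt m\,\big(\langle-\nabla F(p),p'\rangle+\langle-\nabla F'(a),a'\rangle\big). \tag{6}
$$

By (B3), it is positive on pairs and $|\langle p',a'\rangle|\le m\|p'\|_p\|a'\|_a\le\ell(p',a')^2$. Thus (4) holds, and it continues to hold when $O$ and $I^*$ shrink.

Next, take maximizers $h,k$, changing both signs if necessary so that $\langle h,a\rangle\le\langle p,k\rangle$. The points $\hat p:=p+h/10$ and $\hat a:=a-k/10$ satisfy

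$$
\langle\hat p,\hat a\rangle\le\langle p,a\rangle-m/100. \tag{7}
$$

By (B2), $\hat p=\alpha(1,\hat z,\hat s)$ with $\alpha>0$ and $\|\hat z\|\le2$. Call the oracle at $\hat z$ to obtain $\bar\xi(\hat z)$ and a subgradient $y$. Add the generator $(1,\hat z,\bar\xi(\hat z))$ to $I$. Intersect $O$ with the half-space $\langle b,\cdot\rangle\ge0$, where $b=(\langle y,\hat z\rangle-\bar\xi(\hat z),-y,1)$.

The updated cones satisfy $I^+\subseteq K\subseteq O^+$. Comparing $\hat s$ with $\bar\xi(\hat z)$ shows that

$$
\hat p\notin O^+\quad\text{or}\quad\hat p\in I^+. \tag{8}
$$

We refer to solving (5) and performing these updates as $\mathrm{Refine}(\mu,\delta)$.

### 3.2 Stopping Criterion and Output

The inner cones define upper models $\bar\xi_i^{\,+}(z):=\min\{s:(1,z,s)\in I_i\}\ge\bar\xi_i(z)$. The output minimizes these models.

**Algorithm 1**

1. Initialize the cones and lists. Set $\mu=1$ and $\Lambda=80\nu^2$.
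2. While $\mu>\epsilon/(6\nu)$: halve $\mu$, then run $\mathrm{Refine}(\mu,\nu\mu)$ as long as $\Psi(\mu,\nu\mu)>\Lambda$.
3. Run $\mathrm{Refine}(\mu,-\nu\mu)$ as long as $\Omega(\mu,-\nu\mu)\ne\emptyset$.
4. Minimize $G(z)+\sum_i\bar\xi_i^{\,+}(z_i)$ and return the corresponding $w$.

### 3.3 Cost per Iteration

One refinement is one round. Each instance receives $d$ numbers, runs inference once, and returns $d+1$ numbers. Problem (5) has $O(ld)$ variables and needs no inference. As is usual in oracle complexity, we assume that it is solved exactly and do not count its arithmetic cost.

## 4. Analysis

### 4.1 Linear Convergence

We begin with three properties of the barrier.

**Lemma 4.1** *Let $p\in\operatorname{int}C$ and let $E$ be an invertible matrix.*

*(a) If $p+E\mathbb B\subseteq C$, then $u_C(p)\ge|\det E|^{1/D}$.*

*(b) If $b+E\mathbb B\subseteq C^*$, then $u_C(p)\le e\langle b,p\rangle|\det E|^{-1/D}$.*

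*(c) Let $C^+\subseteq C$ be a closed convex cone with $p\in\operatorname{int}C^+$. If $p+h\notin C^+$ and $\|h\|_p\le2/9$ in the norm of $F_C$, then $F_{C^+}(p)\ge F_C(p)+1/20$.*

**Proof** In (a), every $b\in C^*$ satisfies $\langle b,p\rangle\ge\|E^Tb\|$. The claim follows from $\int e^{-\|b\|}db=D!\operatorname{vol}\mathbb B$.

For (b), scale the ellipsoid by $D/\langle b,p\rangle$ and integrate only over the result. By Jensen's inequality the integrand averages at least $e^{-D}$ there. Now use $D!\le D^D$.

For (c), consider the measure $e^{-\langle b,p\rangle}db$, and let $Z$ be the mass of $C^*$. Under its normalized restriction to $C^*$, the variable $\langle b,h\rangle$ has variance $\|h\|_p^2$. Let $A\subseteq C^*$ be the set where this variable is at distance less than $1/2$ from its mean. By Chebyshev's inequality, $A$ has mass at least $65Z/81$.

Separation gives $b_0\in(C^+)^*$ with $\langle b_0,p\rangle=1$ and $\langle b_0,h\rangle<-1$. The sets $A$ and $A+b_0$ are disjoint subsets of $(C^+)^*$. Their total mass is at least $(65/81)(1+e^{-1})Z>e^{1/20}Z$. ∎

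The next lemma supplies a comparison point, which the algorithm does not need to know.

**Lemma 4.2** *For every $\mu>0$ there is a point $(p^\mu,a^\mu)$ that is a pair at all times, with $\Gamma=\nu\mu$ and $v_i\ge\mu$ for all $i$.*

**Proof** Minimize $G(z)+\sum_i\big(s_i+\mu F_{K_i}(1,z_i,s_i)\big)$. A minimizer $p^\mu$ exists because $z$ is bounded and, by Lemma 4.1(b), the barriers decrease at most logarithmically in $s$. Set $a_i^\mu=-\mu\nabla F_{K_i}(p_i^\mu)$.

The optimality conditions say that $a_i^\mu=(r_i,-y_i,1)$ with $-y\in\partial G(z)$. Hence $\Gamma=\sum_i\langle p_i^\mu,a_i^\mu\rangle=\nu\mu$. With $H_i=\nabla^2F_{K_i}(p_i^\mu)$, properties (B2) and (B3) give

$$
p_i^\mu+H_i^{-1/2}\mathbb B\subseteq K_i\subseteq O_i,\qquad
a_i^\mu+\mu H_i^{1/2}\mathbb B\subseteq K_i^*\subseteq I_i^*.
$$

Lemma 4.1(a) yields $v_i\ge\mu$. ∎

At a solution of (5), call instance $i$ *settled* if $\tau_i\le2D\sqrt{m_i}$ and $\langle p_i,a_i\rangle\ge m_i/100$. Let $U$ be the sum of $\Phi_i$ over the unsettled instances.

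**Lemma 4.3** *After $\mathrm{Refine}(\mu,\delta)$, either $\Omega(\mu,\delta)$ is empty or $\Psi(\mu,\delta)$ has decreased by at least $\eta U/(2500D)$.*

**Proof** At the old maximizer each $\tau_i$ equals its upper bound. It is therefore positive, and the old objective is differentiable there. Let $(p',a',\tau')$ be feasible after the update. It was also feasible before, so the linearization of the old objective at its maximizer is at most $\Psi$ at this point. We compare each new term with its old linearization.

Fix an instance and omit its index. Put $x_0=y_0=1$, $x_1=y_1=\tau'/\tau$, and

$$
x_2=1-\frac{\langle\nabla F(p),p'-p\rangle}{D},\qquad y_2=\frac{u_{O^+}(p')}{u_O(p)},
$$

$$
\beta_2=F_{O^+}(p')-F(p)-\langle\nabla F(p),p'-p\rangle.
$$

Define $x_3,y_3,\beta_3$ in the same way on the dual side. By (B1) and the shrinking of the cones, $y_k\le x_k$. For $k=2,3$ we also have $x_k=1+\log y_k+\beta_k/D$.

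With weights $(\omega_0,\dots,\omega_3)=(\eta,1-3\eta,\eta,\eta)$, the linearization exceeds the new term by $\Phi\cdot\mathcal E$, where

$$
\mathcal E:=\sum_k\omega_kx_k-\prod_ky_k^{\omega_k}.
$$

The product is at most $(\sum_k\omega_k\sqrt{y_k})^2$. This equals $\sum_k\omega_ky_k$ minus the $\omega$-variance of the numbers $\sqrt{y_k}$. Keeping only the indices $0$ and $k$ in that variance gives

$$
\mathcal E\ge\eta(x_k-y_k)+\tfrac\eta2(\sqrt{y_k}-1)^2\ge0,\qquad k=1,2,3. \tag{9}
$$

Suppose that $\beta_k\ge1/250$ for $k=2$ or $k=3$. If $y_k<1/4$, then $\mathcal E\ge\eta/8$. Otherwise $y_k-1-\log y_k\le5(\sqrt{y_k}-1)^2$, so

$$
\beta_k/D=(x_k-y_k)+(y_k-1-\log y_k)\le10\mathcal E/\eta.
$$

In both cases $\mathcal E\ge\eta/(2500D)$.

It remains to obtain this bound for every unsettled instance. If $\|p'-p\|_p\ge1/10$ or $\|a'-a\|_a\ge1/10$, then (B2) gives a $\beta_k\ge0.1-\log1.1>1/250$. Assume that both distances are smaller.

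If $\langle p,a\rangle<m/100$, then (7) and (8) imply $\hat p\notin O^+$ or $\hat a\notin(I^+)^*$. By (B2), $\|\hat p-p'\|_{p'}$ and $\|\hat a-a'\|_{a'}$ are at most $2/9$. Lemma 4.1(c) and convexity then give a $\beta_k\ge1/20$.

If instead $\tau>2D\sqrt m$, the new constraint (6) and (B1) give $\tau'\le\sqrt m(D+\sqrt D/10)<0.55\tau$. Then (9) with $k=1$ gives $\mathcal E\ge\eta/40$. ∎

Settled instances contribute positively to the gap, and the unsettled ones must cancel this contribution. This is where the square root enters.

**Lemma 4.4** *Suppose $\Omega(\mu,\delta)\ne\emptyset$ and $\Psi=\Psi(\mu,\delta)\le3\Lambda$. If $\delta=\nu\mu$ and $\Psi>\Lambda$, or if $\delta=-\nu\mu$, then $U\ge\Psi/(2002D\sqrt l)$. In the second case, also $\Psi\ge1/25$.*

**Proof** Since $\nu\ge3$, we have $\eta<0.092$ and $\Phi_i\le3\Lambda\le\nu^7$. Put $t_i=\tau_i/\sqrt\mu$. From $v_i\ge\mu/4$ we get $t_i^{1-3\eta}\le1.14\Phi_i$. Hence $t_i\le\nu^{10}$, so $t_i^{3\eta}\le e^3$ and $t_i\le25\Phi_i$. By (4),

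$$
\langle p_i,a_i\rangle\ge-625\mu\Phi_i^2. \tag{10}
$$

Let $H,H'$ be the barrier Hessians at $p_i,a_i$. By (B3) and Lemma 4.1(b),

$$
v_i\le e^2D^2\det(HH')^{-1/(2D)}\le9D^2\|H^{-1/2}H'^{-1/2}\|=9D^2m_i.
$$

In particular, $3D\sqrt{m_i/\mu}\ge1/2$. For a settled instance it follows that

$$
\Phi_i\le\big(3D\sqrt{m_i/\mu}\big)^{1-\eta}\le4D\sqrt{m_i/\mu},
\qquad\text{so}\qquad
\langle p_i,a_i\rangle\ge\frac{\mu\Phi_i^2}{1600D^2}. \tag{11}
$$

Sum (11) over the settled instances and (10) over the others. Using (3) and the Cauchy–Schwarz inequality, we obtain

$$
\frac{(\Psi-U)^2}{1600D^2l}\le\frac\delta\mu+625U^2. \tag{12}
$$

Since $40D\sqrt{l\nu}\le\Lambda/2$, both cases give $\Psi-U\le\Psi/2+1000D\sqrt l\,U$. This proves the first claim. When $\delta=-\nu\mu$, (12) also gives $625U^2\ge\nu$, which proves the second. ∎

**Theorem 4.5** *Under Assumption 2.1, for every $\epsilon\in(0,1)$, Algorithm 1 returns an $\epsilon$-accurate solution of (1) after*

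$$
O\big(d^2\sqrt l\,\log\nu\,\log(\nu/\epsilon)\big)
$$

*rounds, where $\nu=(d+2)l$.*

**Proof** We first check that initially $\Psi(1,\nu)\le\Lambda$. By (3), feasible points have $s_i\le3\nu$ and $r_i\le6\nu$. The cones $(O^0)^*$ and $I^0$ contain the unit balls around $(7,0,1)$ and $(2,0,7)$, respectively. Lemma 4.1(b) gives $v_i\le e^2(7+s_i)(7+2r_i)\le\nu^8$. Since $\tau_i\le2$, we have $\Phi_i\le5$, as needed.

Next, take any point of $\Omega(\mu/2,\nu\mu/2)$. Its midpoint with $(p^\mu,a^\mu,0)$ belongs to $\Omega(\mu,\nu\mu)$ by convexity and (B1). The midpoint retains half of each $\tau_i$ and at least a quarter of each $v_i$. Accounting for the normalization in (5),

$$
\Psi(\mu/2,\nu\mu/2)\le2^{3/2}\Psi(\mu,\nu\mu).
$$

Thus $\Psi\le3\Lambda$ throughout Step 2. The same holds in Step 3, whose feasible set is smaller.

By Lemmas 4.3 and 4.4, every refinement either empties the feasible set or multiplies $\Psi$ by at most $1-c_0\eta/(D^2\sqrt l)$, for an absolute constant $c_0>0$. Each of the $O(\log(\nu/\epsilon))$ values of $\mu$ therefore takes $O(D^2\sqrt l/\eta)$ rounds. In Step 3 we have $\Psi\ge1/25$ until the feasible set is empty, so that step takes $O(D^2\sqrt l\log\nu/\eta)$ rounds.

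At termination no pair has $\Gamma\le-3\nu\mu$. Otherwise its midpoint with $(p^\mu,a^\mu)$, with $\tau=0$, would belong to $\Omega(\mu,-\nu\mu)$.

The gap is the sum of a function of $p$ and a function of $a$. The infimum of the first is at most $\min(G+\sum_i\bar\xi_i)$, because $K_i\subseteq O_i$. The condition $a_i\in I_i^*$ means $r_i\ge(\bar\xi_i^{\,+})^*(y_i)$. Since each $\bar\xi_i^{\,+}$ is finite on the ball of radius two, Fenchel duality shows that the infimum of the second is $-\min(G+\sum_i\bar\xi_i^{\,+})$. Consequently,

$$
\min\Big(G+\sum_i\bar\xi_i^{\,+}\Big)\le\min\Big(G+\sum_i\bar\xi_i\Big)+3\nu\mu.
$$

As $\bar\xi_i\le\bar\xi_i^{\,+}$ and $3\nu\mu\le\epsilon/2$, the output is $\epsilon$-accurate. ∎

### 4.2 Pointer Chasing and a Routing Lemma

We now turn to the lower bounds. The auxiliary notation of the algorithm is no longer needed, and we reuse some of its letters. The first lemma is a standard pointer-chasing bound in the style of Nisan and Wigderson (1993).

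**Lemma 4.6** *Let $\pi_1,\dots,\pi_T$ be independent uniformly random maps from an $N$-element set to itself. Fix $s_0$ and put $s_t=\pi_t(s_{t-1})$. In each round, every player $t$ simultaneously broadcasts one of at most $e^b$ messages, chosen according to $\pi_t$ and the earlier rounds. After $T-1$ rounds, any guess of $s_T$ based on the broadcasts is correct with probability at most*

$$
\frac1N+\sqrt{\frac{T^3b}{2N}}.
$$

**Proof** We may fix all random coins. Reveal $s_t$ for free after round $t$, and let $\mathcal H_t$ be everything public at that time. A value of $\mathcal H_t$ constrains each map separately, so the maps remain conditionally independent. Let $e_t$ be the expected total variation distance between the uniform law and the law of $s_{t+1}$ given $\mathcal H_t$. Then $e_0=0$.

For $1\le t<T$, let $Y$ be the message of player $t+1$ in round $t$. The law of $\pi_{t+1}$ given $\mathcal H_t$ equals its law given $(\mathcal H_{t-1},Y)$. Let $\delta(s)$ be the distance of $\pi_{t+1}(s)$ from uniform under this law. Given $\mathcal H_{t-1}$, the state $s_t$ is independent of $Y$. Hence

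$$
e_t=\mathbb E\,\delta(s_t)\le e_{t-1}+\mathbb E\,\frac1N\sum_s\delta(s).
$$

So far, only the messages of player $t+1$ have changed the conditional law of $\pi_{t+1}$. Its mutual information with $(\mathcal H_{t-1},Y)$ is therefore at most $tb$. Its entries are initially independent, so their individual mutual informations sum to at most $tb$. Pinsker's and Jensen's inequalities bound the last term above by $\sqrt{tb/(2N)}$. Finally, a guess succeeds with probability at most $1/N+e_{T-1}$. ∎

We will use the lemma with

$$
T\le l,\qquad l^6\le N\le l^{16},\qquad b=O(l^2\log l), \tag{13}
$$

in which case the success probability tends to zero as $l$ grows.

Let $q$ be a prime and $1\le j<q$. Our *states* are the $N=q^{j+1}$ polynomials of degree at most $j$ over $\mathbb F_q$. Two different states agree on at most $j$ points. A *trajectory* on an integer interval $[t,t']$ is any sequence of states $\mathbf s=(s_t,\dots,s_{t'})$.

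We build trees whose nodes cover time intervals. A *$(B,Q)$-split*, where $BQ\le q$, uses a set $\mathcal X\subseteq\mathbb F_q$ of size $BQ$ and a map $c:\mathcal X\to\{1,\dots,B\}$ taking each value $Q$ times. It divides the interval of a node into $B$ equal parts, with consecutive parts sharing an endpoint. It then creates a child for every $(x,y)\in\mathcal X\times\mathbb F_q$, and this child covers part $c(x)$.

A trajectory *activates* nodes as follows. The root is active. If a node covering $[t,t']$ is active, its active children are

$$
(x,s_t(x)),\qquad x\in\mathcal X.
$$

Thus the first state of the interval routes all $B$ parts.

For $a,b\ge0$, call a function $k(\mathbf s,\tilde{\mathbf s})$ of two trajectories *$(a,b)$-separating* if:

- it is zero when the trajectories are equal;
- it is at least $a$ when they are different but have the same first state;
- it is always at least $-b$.

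**Lemma 4.7** *Consider a $(B,Q)$-split of $[t,t']$. Let $k_1,\dots,k_B$ be $(a,b)$-separating functions of the restrictions of two trajectories to the respective parts, with $a\ge(B-1)b$. Then*

$$
K(\mathbf s,\tilde{\mathbf s}):=\sum_{x\in\mathcal X:\ s_t(x)=\tilde s_t(x)}k_{c(x)}(\mathbf s,\tilde{\mathbf s})
$$

*is $\big(Q(a-(B-1)b),\ jb\big)$-separating.*

**Proof** Equal trajectories give zero. If the trajectories differ but $s_t=\tilde s_t$, each part is counted $Q$ times. The first part on which they differ starts from a common state and contributes at least $a$. Every other part contributes at least $-b$. If $s_t\ne\tilde s_t$, the sum has at most $j$ terms, each at least $-b$. ∎

The ratio $b/a$ can thus be kept of order $1/B$ with $Q$ only of order $j$. One level then multiplies the length of the chain by $B\approx q/Q$ and the number of nodes by at most $q^2$. This is the source of the exponent $1/2$.

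### 4.3 Lower Bound for Structured SVM

In the next two theorems, an algorithm *needs* $T$ rounds if, with fewer rounds, it returns an $\epsilon$-accurate solution with probability less than $1/2$. The probability is over the problem and the algorithm's coins. The oracle returns the gradient of the first maximizing affine piece in a fixed order.

**Theorem 4.8** *Let $l$ be sufficiently large, and let $q$ be a prime with $\log^2l\le q\le l^{1/8}$. There is a distribution of SSVM problems (1)–(2) with $l$ instances, $d=q^5$, and fixed $g$ and $X$, on which every algorithm needs at least*

$$
\frac1{2q}\;l^{\frac12-\frac{\log\log l}{\log q}}
$$

*rounds for $\epsilon=l^{-2}$. This remains true if each instance receives $l$ oracle calls per round. It also remains true if, in each round, each instance answers an arbitrary question about its own loss with $l$ bits.*

Taking $q$ to be a large power of $\log l$, up to a factor of two, gives $l^{1/2-c}$ rounds with polylogarithmic $d$. Taking $\log q\approx\sqrt{\log l\log\log l}$ gives $l^{1/2-o(1)}$ rounds with $d=l^{o(1)}$. In the latter case Theorem 4.5 gives $l^{1/2+o(1)}$.

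**Proof** *Parameters.* Let $H$ be the largest integer with $3q^{2H}\le l$, and set

$$
j=6(2H+3),\qquad Q=10j,\qquad B=\lfloor q/Q\rfloor,\qquad T=B^H.
$$

Then $l^6\le N\le l^{16}$. For large $l$ we also have $j\le\log l$, and hence $B\ge q/(20\log l)\ge q/\log^2l$. Since $q^H\ge\sqrt l/(2q)$ and $H\le\log l/(2\log q)$, the number $T$ is at least the bound in the theorem.

Apply $H$ levels of $(B,Q)$-splits to $[0,T]$. The tree has at most $2q^{2H}$ nodes, and any trajectory activates at most $2q^H$ of them. Each leaf covers one step. Draw maps $\pi_t$ as in Lemma 4.6, and call $(s_0,\dots,s_T)$ the *true* trajectory.

*Features.* Choose unit vectors $u_s$ and $u_{ss'}$, indexed by states and ordered pairs of states, whose pairwise inner products have absolute value at most $1/(24B)$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension $O(B^2\log N)=O(q^2\log q)$. With $\beta=1/(4B)$, put

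$$
\varphi(s,s')=(1,u_s,u_{ss'}),\qquad \psi(s,s')=(-\beta,(1+\beta)u_s,-u_{ss'}).
$$

Then $\|\psi\|\le2$, and

$$
\langle\psi(s,s'),\varphi(\tilde s,\tilde s')\rangle\in
\begin{cases}
\{0\}, & s=\tilde s,\ s'=\tilde s',\\
[3/4,\ 5/4], & s=\tilde s,\ s'\ne\tilde s',\\
[-3/(8B),\ -1/(8B)], & s\ne\tilde s.
\end{cases} \tag{14}
$$

*Losses.* Give every node $v$ a vector $w_v$ of variables, of the same dimension as $\varphi$. Write $w_{v,x,y}$ for the vector of its child $(x,y)$, and $[\cdot]_+$ for the positive part. A leaf covering $[t-1,t]$ has the loss

$$
\xi_v=\max_s\ \big[\langle\psi(s,\pi_t(s)),w_v\rangle\big]_+. \tag{15}
$$

An internal node has the following loss, in which the maximum is over all sequences of $B+1$ states:

$$
\xi_v=\max_{r_0,\dots,r_B}\Big[\langle\psi(r_0,r_B),w_v\rangle-\frac1{3j}\sum_{x\in\mathcal X}\langle\psi(r_{c(x)-1},r_{c(x)}),w_{v,x,r_0(x)}\rangle\Big]_+. \tag{16}
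$$

Write the root vector as $(w^{(0)},w^{(1)},w^{(2)})$ and define

$$
A=-\beta w^{(0)}+(1+\beta)\langle u_{s_0},w^{(1)}\rangle,\qquad
\chi_s=\langle u_{s_0s},w^{(2)}\rangle.
$$

Thus $\langle\psi(s_0,s),w_{\rm root}\rangle=A-\chi_s$. Add the two losses

$$
[1-A]_+,\qquad \max_{s\ne s'}\ \big[\chi_s+\chi_{s'}-\tfrac54A\big]_+. \tag{17}
$$

Pad with zero losses to reach $l$ instances, and take $\sigma=1/(36q^H)$.

All losses have the form (2). For large $l$, each involves at most $q^5$ coordinates, and we pad $X_i$ with zero columns if necessary. Each loss is $3\sqrt q$-Lipschitz. Each coordinate occurs in at most three losses, so $\|X\|^2\le3$. Therefore $l^{-2}M\le972q^{H+1}/l\le1/12$ for large $l$.

*The true trajectory has zero loss.* If the true trajectory activates a node $v$ covering $[t,t']$, set $w_v=\varphi(s_t,s_{t'})$. Set all other vectors to zero. The losses (17) vanish, as do the losses of inactive nodes. The losses of active leaves vanish by (14).

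Consider an active internal node. Let $\tilde{\mathbf r}$ be the true states at the endpoints of its $B$ parts, and let $\mathbf r$ be any sequence in (16). By (14), the inner product is $(3/4,3/(8B))$-separating on single steps. The sum in (16) is the function $K(\mathbf r,\tilde{\mathbf r})$ of Lemma 4.7, which is therefore $(15j/4,\,3j/(8B))$-separating. There are three cases.

- If $\mathbf r=\tilde{\mathbf r}$, both terms in (16) are zero.
- If $\mathbf r\ne\tilde{\mathbf r}$ and $r_0=\tilde r_0$, the first term is at most $5/4\le K/(3j)$.
- If $r_0\ne\tilde r_0$, the first term is at most $-1/(8B)\le K/(3j)$.

Thus (16) vanishes as well. Since $\|w\|^2\le6q^H$, the optimal value is at most $1/12$. Every $l^{-2}$-accurate solution consequently has total loss at most $1/6$.

*An accurate solution reveals $s_T$.* Let $w$ be such a solution. For a node $v$ that covers $[t,t']$ and is activated by the true trajectory, put $E_v=\langle\psi(s_t,s_{t'}),w_v\rangle$. Substituting the true states into (15) and (16) gives

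$$
E_v\le\xi_v+\frac1{3j}\sum_{v'\text{ active child of }v}E_{v'},
$$

with an empty sum at the leaves. The losses are nonnegative, so induction up the tree gives $A-\chi_{s_T}=E_{\rm root}\le1/6$.

By (17), $A\ge5/6$, and every $s\ne s_T$ satisfies

$$
\chi_s\le\tfrac54A+\tfrac16-\chi_{s_T}\le\tfrac14A+\tfrac13<A-\tfrac16\le\chi_{s_T}.
$$

Hence $s_T=\arg\max_s\chi_s$.

*Counting rounds.* Only the losses (15) depend on the maps, and each depends on a single $\pi_t$. Player $t$ can answer a call to such a loss by broadcasting the maximizing pair $(s,\pi_t(s))$, or a symbol for the zero piece. With $l$ calls or $l$ arbitrary bits per instance, each player sends $O(l^2\log l)$ bits per round. Thus (13) holds, and Lemma 4.6 shows that $T-1$ rounds succeed with probability $o(1)$. ∎

### 4.4 Lower Bound on the Linear Rate

A trajectory activates only about the square root of the number of leaves. The unused instances can therefore host further chains at smaller scales. This gives the factor $\log(1/\epsilon)$.

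**Theorem 4.9** *For every $c\in(0,1/2)$ there is $d=O(1/c)$ such that the following holds for all sufficiently large $l$. There is a distribution of problems (1) satisfying Assumption 2.1, with $X=I$, $L=2$, $\sigma=1/(12l)$ and a fixed $g$, on which every algorithm needs at least*

$$
l^{1/2-c}\log(1/\epsilon)
$$

*rounds, for every $\epsilon\in[e^{-\sqrt l},(4l)^{-8}]$. The distribution does not depend on $\epsilon$. The bound remains true with $l$ oracle calls per instance per round.*

**Proof** *Parameters.* Let $H=\lceil1/c\rceil$. By Bertrand's postulate there is a prime $q$ with $2q^{2H+4}\le l\le2(2q)^{2H+4}$. Set

$$
j=6(2H+5),\quad B=\lfloor q/(2j)\rfloor,\quad T=B^H,\quad P=q^{H+2},\quad\theta=1/(4l).
$$

For large $l$ we have $l^6\le N\le l^{16}$ and $PT\le l$. We consider trajectories on $[0,PT]$ that start at a fixed $s_0$, and we divide this interval into $P$ *passes* of length $T$. Random maps $\pi_1,\dots,\pi_{PT}$ define the true trajectory.

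*Features and losses.* There are at most $q^{2j}$ pairs $(t,s)$. By a volume comparison, a maximal $q^{-1/8}$-separated subset of the unit ball of $\mathbb R^{16j}$ has at least that many points. Lifting them to a hemisphere gives unit vectors $u_{t,s}\in\mathbb R^{16j+1}$ with pairwise inner products at most $1-\gamma$, where $\gamma=q^{-1/4}/2$. In dimension $d=32j+3$, define

$$
\varphi_t(s,s')=(1,u_{t-1,s},u_{t,s'}),\qquad
\psi_t(s,s')=\big(\tfrac\gamma2-1,\ u_{t-1,s},\ -\tfrac\gamma2u_{t,s'}\big).
$$

Then $\|\psi_t\|\le2$, and

$$
\langle\psi_t(s,s'),\varphi_{\tilde t}(\tilde s,\tilde s')\rangle\in
\begin{cases}
\{0\},&(t,s)=(\tilde t,\tilde s),\ s'=\tilde s',\\
[\gamma^2/2,\ \gamma],&(t,s)=(\tilde t,\tilde s),\ s'\ne\tilde s',\\
[-2,\ 0],&(t,s)\ne(\tilde t,\tilde s).
\end{cases} \tag{18}
$$

Let $w=(w_1,\dots,w_l)$ with $w_i\in\mathbb R^d$. Every instance has the same loss,

$$
\xi(w_i)=\max_{t,s}\ \big[\langle\psi_t(s,\pi_t(s)),w_i\rangle\big]_+.
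$$

*One pass.* Apply to each pass $H$ levels of $(B,2j)$-splits, followed by two levels of $(1,q)$-splits. The tree has at most $q^{2H+4}$ leaves, and a trajectory activates at most $q^{H+2}$ of them.

We claim that two trajectories that enter a pass in the same state, but differ during it, satisfy

$$
\sum_{\text{leaves active for both}}\langle\psi_t(s_{t-1},s_t),\varphi_t(\tilde s_{t-1},\tilde s_t)\rangle\ge1, \tag{19}
$$

where $[t-1,t]$ is the step covered by the leaf. By (18), a single summand is $(q^{-1/2}/8,\,2)$-separating. Applying Lemma 4.7 to the two lowest levels gives $(a,b)=(q^{3/2}/8,\,2j^2)$. For large $q$, these satisfy $a\ge1$ and $b\le a/(2B)$. Each remaining level then turns an $(a,b)$-separating function into a $(ja,jb)$-separating one. This proves (19).

*All passes.* For each trajectory $\mathbf s$ we define vectors $z(\mathbf s),y(\mathbf s)\in\mathbb R^{ld}$, processing the passes in order. In pass $k$, map the leaves, in a fixed order, injectively to the first instances not yet *occupied*. Only the active leaves occupy their images. If an active leaf covers $[t-1,t]$ and occupies instance $i$, set

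$$
z_i(\mathbf s)=\theta^k\varphi_t(s_{t-1},s_t),\qquad y_i(\mathbf s)=\theta^k\psi_t(s_{t-1},s_t).
$$

Instances that are never occupied receive zero vectors. At most $Pq^{H+2}\le l/2$ instances are ever occupied, and each tree has at most $l/2$ leaves, so the maps exist. Note that $\|y(\mathbf s)\|\le1$ and $\langle y(\mathbf s),z(\mathbf s)\rangle=0$.

Suppose $\mathbf s$ and $\tilde{\mathbf s}$ first differ in pass $k$. They occupy the same instances with the same vectors in earlier passes, and these instances contribute zero to $\langle y(\mathbf s),z(\tilde{\mathbf s})\rangle$. They also use the same map in pass $k$. By (19), the instances that both occupy in that pass contribute at least $\theta^{2k}$ in total. Every other instance contributes at least $-2\theta^{2k+1}$. Moreover, all blocks outside the earlier passes have $\|z_i\|\le\sqrt3\,\theta^k$. Thus

$$
\langle y(\mathbf s),z(\tilde{\mathbf s})\rangle\ge\tfrac12\theta^{2k},\qquad
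\|z(\mathbf s)-z(\tilde{\mathbf s})\|^2\le12l\,\theta^{2k}. \tag{20}
$$

The first inequality also implies $\|z(\mathbf s)-z(\tilde{\mathbf s})\|\ge\theta^{2k}/2$.

*The regularizer.* Define

$$
g(w):=\max_{\tilde{\mathbf s}}\Big(\frac\sigma2\|w-z(\tilde{\mathbf s})\|^2-\langle y(\tilde{\mathbf s}),w\rangle\Big),
$$

where the maximum is over all trajectories starting at $s_0$. This function is $\sigma$-strongly convex and does not depend on the maps $\pi_t$. By (20) and $\sigma=1/(12l)$, it vanishes at every $z(\tilde{\mathbf s})$.

Now let $\mathbf s$ be the true trajectory. By (18), all losses vanish at $z(\mathbf s)$. Each $y_i(\mathbf s)$ is a slope of $\xi$ multiplied by a number in $[0,1]$, so $\sum_i\xi(w_i)\ge\langle y(\mathbf s),w\rangle$ for every $w$. Hence

$$
f^P(z(\mathbf s))=0,\qquad f^P(w)\ge\frac\sigma2\|w-z(\mathbf s)\|^2. \tag{21}
$$

*Counting rounds.* Let $k=\lfloor\log(1/\epsilon)/(8\log(4l))\rfloor$. For large $l$ and $\epsilon$ in the stated range, $1\le k\le P$. Here $M=48l^2$ and $\epsilon\le\theta^{8k}$. By (21), an $\epsilon$-accurate $w$ satisfies

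$$
\|w-z(\mathbf s)\|^2\le1152\,l^3\theta^{8k}<\theta^{4k}/16.
$$

Any trajectory $\tilde{\mathbf s}$ that minimizes $\|w-z(\tilde{\mathbf s})\|$ therefore agrees with $\mathbf s$ on the first $k$ passes. Thus $w$ reveals $s_{kT}$.

Make the maps $\pi_t$ with $t>kT$ public. For each oracle call, let every remaining player $t$ broadcast its own maximizing pair $(s,\pi_t(s))$. These messages determine the oracle's answer. Condition (13) holds for a chain of length $kT$, so Lemma 4.6 shows that $kT$ rounds are needed. Finally, for a constant $c_H>0$,

$$
kT\ge\frac{\log(1/\epsilon)}{16\log(4l)}\Big(\frac q{4j}\Big)^H
\ge c_H\,\frac{l^{1/2-1/(H+2)}}{\log(4l)}\log(1/\epsilon).
$$

Since $1/(H+2)<c$, this exceeds the claimed bound for large $l$. ∎

## 5. Related Works

Worst-case guarantees for SSVM that avoid error-bound constants are mostly sublinear. Cutting-plane and Frank–Wolfe methods take $O(1/\epsilon)$ iterations (Joachims et al., 2009; Lacoste-Julien et al., 2013). Smoothing gives $O(1/\sqrt\epsilon)$ using stronger forms of inference (Zhang et al., 2010; Pillutla et al., 2018). Our lower bounds are consistent with the linear rate of Lee and Chang (2020), whose constant depends on the individual problem. They limit what any rate can promise uniformly over problems of a given size.

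The closest work is that of Dong et al. (2022). They minimize a sum of convex functions of $d_i$ variables each with $\tilde O(\sum_id_i\log(1/\epsilon))$ subgradient calls, and show that this total is nearly optimal. Their calls are sequential. They also observe that an interior-point method with universal barriers takes $\tilde O(\sqrt{\sum_id_i})$ iterations. We take from them the idea of equipping inner and outer approximations with barriers. The potential (5) is what allows us to use one call per instance per iteration with an arbitrary known $g$. Parshakova et al. (2023) study essentially our access model and give a practical bundle method with an asymptotic convergence proof.

Lower bounds for parallel convex optimization begin with Nemirovski (1994). Bubeck et al. (2019) show that nearly $\sqrt n$ rounds can be necessary for a general nonsmooth function of $n$ variables. Related bounds for sums and distributed problems are due to Woodworth and Srebro (2016) and Arjevani and Shamir (2015). These multi-round bounds either hide directions in a high-dimensional space or restrict the algorithm to certain linear spans. They do not apply to unrestricted algorithms when every unknown function has a small, known set of arguments.

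The sharpness of interior-point iteration bounds has been studied by Todd and Ye (1996), Nesterov and Todd (2002), Deza et al. (2008) and Allamigeon et al. (2022). Those results concern algorithms that follow specified paths or step rules. Theorem 4.8 restricts only the information obtained in an iteration. We know of no earlier published bound of this kind with exponent $1/2$.

Several ingredients of our proofs are classical. Graphs of polynomials as sets with small intersections are the designs of Nisan and Wigderson (1994). Checking a long computation through a few intermediate states, recursively, resembles the refereed games of Feige and Kilian (1997). Building constraints from pairwise inequalities follows the viewpoint of Yannakakis (1991). The regularizer in Theorem 4.9 is a standard strongly convex interpolant (see Taylor et al., 2017), and (9) uses the refinement of the arithmetic–geometric mean inequality in Aldaz (2009). The new element is the recursive routing of Lemma 4.7, its realization by the local losses (16), and its reuse across scales.

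## 6. Applications

### 6.1 Structured Prediction Models

For (2), an oracle call is one run of loss-augmented inference, for example the Viterbi algorithm or a maximum spanning arborescence computation. Algorithm 1 may supply different weight vectors to different instances, which requires no change to these routines. Theorem 4.5 then gives linear convergence at a rate that depends only on $l$ and $d$. Neither the number of outputs nor the geometry of their convex hull enters.

In the other direction, Theorem 4.8 covers every method that reaches the outputs through inference, including working-set, bundle and Frank–Wolfe methods. Its last assertion also covers top-$K$ inference, marginal inference and per-instance proximal steps, provided that each instance reports at most $l$ bits per round. In the hard problems, every feature occurs in at most three instances, and apart from the two losses (17) the instances interact along a shallow tree. Sparsity of this kind therefore does not remove the square root.

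### 6.2 Interior-Point Methods

Problem (1)–(2) can be written as the minimization of a quadratic subject to linear equations and $l$ epigraph constraints. With a universal barrier for each epigraph, the total barrier parameter is $O(\nu)$. Path following then takes $O(\sqrt\nu)$ iterations per digit.

Consider any method that accesses the epigraphs by evaluating their barriers and derivatives, receiving at most $l$ bits per block per iteration. It may use long steps, weighted barriers, higher-order corrections, or no central path at all. Taking $d=l^{o(1)}$ in Theorem 4.8 shows that it needs $\nu^{1/2-o(1)}$ iterations at inverse-polynomial accuracy. Improving the exponent thus requires assumptions beyond convexity, low dimension and black-box access to the blocks.

## 7. Discussion

Our bounds determine the exponent of $l$ but leave a subpolynomial gap, and we have not determined the best dependence on $d$. The two lower bounds also have different strengths. Theorem 4.8 uses the ordinary quadratic regularizer, but its dimension $d$ grows with $l$. Theorem 4.9 has constant $d$ and the factor $\log(1/\epsilon)$, but its regularizer is a maximum of exponentially many quadratics. We do not know whether one construction can have all these properties, or whether the product bound continues for $\epsilon$ far below $e^{-\sqrt l}$.

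The lower bounds concern losses that are too large to communicate in full. They do not apply to a binary SVM whose data are known to the coordinator, or to an explicitly given linear program with $l$ inequalities.

Algorithm 1 serves to establish the round complexity, and we make no claim about its running time. It assumes that the coordinator knows $X$. If $X$ is itself distributed, solving (5) requires further communication, although no further inference.

## 8. Conclusions

We studied how many parallel rounds of inference are needed to train a regularized model on $l$ instances with low-dimensional losses. The optimal exponent of $l$ is $1/2$. It is necessary already for the ordinary structured SVM at inverse-polynomial accuracy, and for general regularizers it governs the cost of each digit over an exponential range of accuracies. The same construction shows that interior-point methods have the optimal iteration exponent on problems with black-box blocks.
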